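\documentclass[a4paper, runningheads, 11pt]{llncs}

\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}

\numberwithin{equation}{section}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bb}{\mathfrak{b}}
\newcommand{\cc}{\mathfrak{c}}
\newcommand{\nonM}{\mathrm{non}(\mathcal{M})}
\newcommand{\nonN}{\mathrm{non}(\mathcal{N})}
\newcommand{\nonE}{\mathrm{non}(\mathcal{E})}
\newcommand{\hit}{\mathrm{hit}}

\begin{document}
\title{On the Number of Series Needed to Test Stability in Machine Learning: a Set-Theoretic Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The number of series needed to test stability}
\institute{}

\maketitle

\begin{abstract}
Pedroza characterized the stable points of a classifier by a condition on all the series converging to the point, and proposed it as a basis for discrete tests. This work determines how far the family of series can be reduced. The main example is a network with seven ReLU units, logarithmic Fourier features and one real parameter. With Pedroza's condition, testing this network at a single point takes continuum many series. With a stricter, equally valid condition it takes exactly $\bb$ series, the bounding number, and exactly $\nonM$ series if the number of queries at each scale is limited in advance. Hence countably many series never suffice, and whether fewer than continuum many suffice is independent of ZFC. The exact number is also found for continuous scores on every metric space, for polynomial scores on Hilbert space, where it jumps from $1$ to $\bb$ at degree three, and for instabilities of positive density, which one random series detects although no countable family does.
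\end{abstract}

\section{Introduction}

A Machine Learning model used in a critical system is expected to keep its decision when its input is perturbed slightly enough. Pedroza \cite{Pedroza} formalized this requirement on metric spaces under the name of stability. His last lemma states that a point of an open class is stable if and only if every series converging to it has a sub-series in that class, and he proposes to derive finite, discrete tests from this criterion. (As in \cite{Pedroza}, \emph{series} means sequence.) Each series is a discrete object, but the criterion ranges over all of them. A test based on it has to select some series that serve for all the models under consideration. This work determines how many have to be selected.

Known limits on verification concern other questions, such as the decidability of properties of a given network \cite{Isac} or the stability of a learning algorithm under changes of its sample \cite{KimBarber}. A first independence result for Machine Learning, about learnability, was obtained in \cite{BenDavid}. The closest earlier work belongs to set-theoretic topology. Van Douwen showed that $\bb$ is the least number of compact sets that determine the topology of $\mathbb{Q}$ \cite[Sect.~8]{vanDouwen}, and families of convergent sequences that generate a separable metrizable topology are studied in \cite{FengGartside}. The combinatorial tools used below are those of Bartoszy\'nski \cite{Bartoszynski} and of Bartoszy\'nski and Shelah \cite{BS}. In view of these works, the values $\bb$ and $\nonM$ are to be expected when a class may be an arbitrary open set. Those lower bounds, however, make infinitely many free choices, and say nothing about a model with finitely many parameters.

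The main result, Theorem \ref{thm:network}, shows that one explicit network with one parameter already needs as many series as all continuous scores together. To our knowledge, no such bound was known for any finitely parametrized model. The free choices are stored in the Diophantine approximations of the parameter. Numbers with prescribed approximations are classically built from nested intervals, see \cite{Bugeaud}, and a link between such approximations and the signs of oscillating functions is exploited in \cite{COW}. Theorem \ref{thm:metric} supplies the matching upper bounds, with an exact formula for every metric space. Theorems \ref{thm:poly} and \ref{thm:density} determine what is gained by restricting the scores or the instabilities to be found.

\section{Defining Tests of Stability}

Throughout, $(S,d)$ is a metric space, $x\in S$ is not isolated, $B(x,r)$ is the open ball and $\N=\{0,1,\dots\}$. \emph{Almost all} means all but finitely many.

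\begin{definition}\label{def:stable}
A classifier is a map $M:S\to\{0,1\}$. Let $U_M=\{y\in S \mid M(y)\neq M(x)\}$.
\begin{itemize}
\item[i)] The point $x$ is stable for $M$ if some ball $B(x,r)$ is disjoint from $U_M$.
\item[ii)] $M$ is a score classifier if there is a continuous $f:S\to\R$, its score, such that $M(y)=1$ exactly when $f(y)>0$.
\item[iii)] A series is a sequence $a=(a_n)$ in $S\setminus\{x\}$ that converges to $x$.
\end{itemize}
\end{definition}

\begin{note}\label{not:open}
As $x$ is not isolated, point $i)$ agrees with \cite[Definition 2]{Pedroza}. If $x$ is unstable for a score classifier, then $f(x)=0$ and $U_M=\{f>0\}$ is open. Conversely, every open set $U$ with $x\notin U$ equals $U_M$ for the score $f(y)=d(y,S\setminus U)$.
\end{note}

\begin{lemma}\label{lemma:criterion}
For every classifier $M$ the following are equivalent:
\begin{itemize}
\item[i)] $x$ is stable for $M$;
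\item[ii)] every series has infinitely many terms outside $U_M$;
\item[iii)] every series has almost all its terms outside $U_M$.
\end{itemize}
\end{lemma}
The implications $i)\Rightarrow iii)\Rightarrow ii)$ are immediate. If $x$ is unstable, any choice of $a_n\in U_M\cap B(x,2^{-n})$ violates $ii)$. QED.\\

Condition $ii)$ is the one in \cite[Lemma 4]{Pedroza}. The class of $x$ is assumed there to be open, which already makes $x$ stable. That assumption is dropped here, so that there is something to test. Conditions $ii)$ and $iii)$ stop being equivalent when only some series are examined, so both are considered.

\begin{definition}\label{def:tau}
A series detects $M$ if infinitely many of its terms lie in $U_M$. A family $F$ of series tests a class $\mathcal{C}$ of classifiers if every $M\in\mathcal{C}$ for which $x$ is unstable is detected by a member of $F$. The shells around $x$ are
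\[
A_j=\{y\in S \mid 2^{-j-1}<d(x,y)\le 2^{-j}\},\qquad j\in\N .
\]
A budget is a map $w:\N\to\N\setminus\{0\}$. A series has budget $w$ if, for every $j$, at most $w(j)$ of its terms lie in $A_j$.
\begin{itemize}
\item[i)] $\tau(\mathcal{C})$ is the least size of a family that tests $\mathcal{C}$.
\item[ii)] $\tau_w(\mathcal{C})$ is the least size of such a family made of series of budget $w$. For $w\equiv 1$ it is written $\tau_1(\mathcal{C})$.
\item[iii)] $\tau^*(\mathcal{C})$ is the least size of a family that contains, for every $M\in\mathcal{C}$ for which $x$ is unstable, a series with almost all its terms in $U_M$.
\end{itemize}
\end{definition}

Thus $\tau^*$ counts the series needed for Pedroza's condition $ii)$, and $\tau$ those needed for condition $iii)$. Clearly $\tau\le\tau_w\le\tau_1$. Any prescribed speed of convergence, $d(x,a_n)\le r_n$ with $r_n\to0$, imposes a budget.

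\begin{example}\label{ex:countable}
A countable class is tested by one series of budget $1$. List the members for which $x$ is unstable as $M_0,M_1,\dots$, each infinitely often, and take $a_n\in U_{M_n}$ with $d(x,a_{n+1})<d(x,a_n)/2$. So a model needs at least one real parameter to require more than one series.
\end{example}

\begin{definition}
A family in $\N^\N$ is bounded if there is a $g\in\N^\N$ such that each member $\varphi$ satisfies $\varphi(n)\le g(n)$ for almost all $n$. The least size of an unbounded family is $\bb$. The least sizes of a subset of $2^\N$ that is not meagre, not null, and not covered by countably many closed null sets are $\nonM$, $\nonN$ and $\nonE$, respectively. Finally, $\cc=2^{\aleph_0}$.
\end{definition}

\begin{note}\label{not:facts}
The following published facts are used.
\begin{itemize}
\item[(F1)] These cardinals are uncountable, $\bb\le\nonM\le\cc$ and $\nonE\le\nonN$. The cardinal $\nonM$ may equally be computed in $\N^\N$, and $\nonN$ in $\R^m$. There is an unbounded family $\mathcal{B}$ of size $\bb$ made of strictly increasing functions, fixed from now on. See \cite{Blass,BS}.
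\item[(F2)] Given fewer than $\nonM$ functions in $\N^\N$, there is a function that differs from each of them at almost all arguments \cite{Bartoszynski}, \cite[Theorem 1.2]{BS}.
\item[(F3)] Let $X\subset2^\N$ be covered by countably many closed null sets. Then there are a partition of $\N$ into finite intervals $I_l$ and sets $K_l\subset 2^{I_l}$ with $|K_l|\le 2^{|I_l|-l}$ such that every $\sigma\in X$ satisfies $\sigma|_{I_l}\in K_l$ for almost all $l$ \cite[Theorem 4.3]{BS}.
\end{itemize}
\end{note}

\section{Windows and their Implications for Testing}

A series visits each scale finitely often, so it misses most members of an infinite collection of disjoint sets at that scale. This section turns that observation into exact values. The first lemma is standard, and its proof is included for completeness.

\begin{lemma}\label{lemma:avoid}
For $a\in F$ and $n\in\N$ let $T_a(n)\subset\N$ be finite. Assume one of the following:
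\begin{itemize}
\item[i)] $|F|<\bb$;
\item[ii)] $|F|<\nonM$ and $|T_a(n)|\le k(n)$, where $k(n)$ does not depend on $a$.
\end{itemize}
Then there is $h\in\N^\N$ such that, for each $a\in F$, $h(n)\notin T_a(n)$ for almost all $n$.
\end{lemma}
In case $i)$, let $h$ bound the functions $n\mapsto 1+\max(T_a(n)\cup\{0\})$.

In case $ii)$, enlarge the sets so that $|T_a(n)|=k(n)\ge1$. For each $n$ identify $\N$ with $\N^{k(n)}$, so that $T_a(n)$ consists of tuples $t^1,\dots,t^{k(n)}$. For $1\le l\le k(n)$ let $\varphi_a(n,l)$ be the $l$-th entry of $t^l$. By (F2) some $g$ differs from each $\varphi_a$ at almost all pairs $(n,l)$. Then $h(n)=(g(n,1),\dots,g(n,k(n)))$ is as required. QED.

\begin{definition}\label{def:windows}
A class $\mathcal{C}$ has windows if there are pairwise disjoint sets $W(n,i)\subset S$, $n,i\in\N$, such that:
\begin{itemize}
\item[i)] for each $n$, the set $\bigcup_i W(n,i)$ is covered by finitely many shells;
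\item[ii)] for each $h\in\N^\N$ there is $M\in\mathcal{C}$ for which $x$ is unstable and $U_M\subset\bigcup_n W(n,h(n))$.
\end{itemize}
\end{definition}

\begin{lemma}\label{lemma:windows}
If $\mathcal{C}$ has windows, then $\tau(\mathcal{C})\ge\bb$, $\tau^*(\mathcal{C})\ge\cc$, and $\tau_w(\mathcal{C})\ge\nonM$ for every budget $w$.
\end{lemma}
For a series $a$, let $T_a(n)$ be the set of those $i$ such that $a$ has a term in $W(n,i)$. By $i)$ and disjointness this set is finite. If $a$ has budget $w$, its size is bounded in terms of $n$ and $w$. Let $F$ consist of fewer than $\bb$ series, or of fewer than $\nonM$ series of budget $w$. Take $h$ from Lemma \ref{lemma:avoid} and $M$ from $ii)$. Each $a\in F$ meets finitely many of the sets $W(n,h(n))$ and has finitely many terms in each. So no member of $F$ detects $M$.

For $z\in2^\N$ put $h_z(n)=\sum_{l<n}z(l)2^l$, and take $M_z$ from $ii)$. If $z\neq z'$, then $h_z(n)\neq h_{z'}(n)$ for almost all $n$, so $U_{M_z}\cap U_{M_{z'}}$ is covered by finitely many shells. Hence a series has almost all its terms in $U_{M_z}$ for at most one $z$. QED.\\

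The general formula involves one more cardinal, which matters only for non-separable domains. For infinite $\kappa$, let $\hit(\kappa)$ be the least size of a family of countable subsets of $\kappa$ such that every infinite subset of $\kappa$ has infinite intersection with one of them. Note that $\hit(\aleph_0)=1$.

\begin{theorem}\label{thm:metric}
Let $\mathcal{S}$ be the class of all score classifiers on $S$, and let $\kappa$ be the least size of a dense subset of a ball centered at $x$. If almost all shells are finite, then $\tau(\mathcal{S})=1$. Otherwise, for every budget $w$,
\[
\tau(\mathcal{S})=\max\{\bb,\hit(\kappa)\},\qquad \tau_w(\mathcal{S})=\max\{\nonM,\hit(\kappa)\}.
\]
For separable $S$ these two values are $\bb$ and $\nonM$.
\end{theorem}
If the shells $A_j$, $j\ge j_0$, are finite, the list of their points is a series that tests $\mathcal{S}$. Assume now that infinitely many shells are infinite.\\

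\noindent[$\le$]\\
Let first $Q=\{q_0,q_1,\dots\}\subset S\setminus\{x\}$ be a countable set with $x\in\overline{Q}$. We construct two families of series such that every $V\subset Q$ with $x\in\overline V$ contains infinitely many terms of some member of each family.

For $g\in\mathcal{B}$, list one after another the finite sets
\[
\{q_i \mid i\le g(j),\ d(x,q_i)\le2^{-j}\},\qquad j=0,1,\dots
\]
Each infinite list is a series, and these form the first family. Given $V$, let $\varphi(j)$ be the least $i$ with $q_i\in V$ and $d(x,q_i)\le 2^{-j}$. Some $g\in\mathcal{B}$ exceeds $\varphi$ infinitely often, and its list has infinitely many terms in $V$.

For $z\in\N^\N$, let $a^z_n$ be the $z(n)$-th element of the infinite set $Q\cap B(x,r_n)$, where $r_0=1$ and $r_{n+1}=d(x,a^z_n)/2$. This is a series of budget $1$. For every $k$, the set of those $z$ with $a^z_n\in V$ for some $n\ge k$ is open and dense. A non-meagre set of size $\nonM$ meets the intersection of these sets, whatever $V$ is, and so it provides the second family.

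Now let $P$ be a dense subset of size $\kappa$ of some $B(x,r)\setminus\{x\}$, and let $\mathcal{H}$ be a family of $\hit(\kappa)$ countable subsets of $P$ as in the definition of $\hit(\kappa)$. If $x$ is unstable for $M\in\mathcal{S}$, the open set $U_M$ contains a series of distinct points of $P$. Some $Q\in\mathcal{H}$ contains infinitely many of them, so $x\in\overline{Q\cap U_M}$. Applying the two constructions to every $Q\in\mathcal{H}$ with $x\in\overline Q$ gives both upper bounds.\\

\noindent[$\ge$]\\
Choose infinite shells $A_{j_n}$ with $j_0\ge1$ and $j_{n+1}\ge j_n+2$. The open sets $\{y \mid 2^{-j_n-1}<d(x,y)<2^{-j_n+1}\}$ are infinite and pairwise disjoint. Like every infinite metric space, the $n$-th one contains pairwise disjoint non-empty open sets $W(n,i)$, $i\in\N$. By Note \ref{not:open} these are windows for $\mathcal{S}$. In view of Lemma \ref{lemma:windows}, it remains to prove $\tau(\mathcal{S})\ge\hit(\kappa)$.

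Fix $n$. For each $k\ge1$ choose a maximal subset $P_k$ of $B(x,2^{-n})\setminus\{x\}$ with mutual distances at least $1/k$. The union of the $P_k$ is dense in $B(x,2^{-n})$, so it has at least $\kappa$ points. Around each $p\in P_k$ take the ball of radius $\frac12\min\{1/k,d(x,p)\}$. For fixed $k$ these balls are disjoint. This yields non-empty open sets $V(n,\alpha)\subset B(x,2^{1-n})$, $\alpha<\kappa$, each at positive distance from $x$, such that a point lies in $V(n,\alpha)$ for at most countably many $\alpha$.

For a series $a$, the set $H_a=\{\alpha \mid a \text{ meets } V(n,\alpha)\text{ for some } n\}$ is therefore countable. If $|F|<\hit(\kappa)$, there are distinct $\alpha_0,\alpha_1,\dots$ of which each $H_a$, $a\in F$, contains only finitely many. The open set $\bigcup_nV(n,\alpha_n)$ accumulates at $x$ and contains finitely many terms of each $a\in F$. So $F$ does not test $\mathcal{S}$. QED.

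\section{A Network with One Parameter}

In this section $S=[0,1]$, $x=0$, and $\|z\|$ is the distance from $z$ to $\mathbb{Z}$.

\begin{definition}\label{def:network}
Let $\theta\in[0,\frac12]$. For $y\in(0,1]$ put
\[
t=-\ln y,\qquad u=|\sin \pi t|,\qquad v=\bigl|\sin\pi(\theta t-\sqrt2)\bigr|,
\]
\[
f_\theta(y)=\max\Bigl\{0,\ \min\Bigl\{v-u,\ 2u-v,\ \frac{y}{100}-u\Bigr\}\Bigr\},
\]
and let $f_\theta(0)=0$. Let $M_\theta$ be the classifier with score $f_\theta$, and let $\mathcal{R}=\{M_\theta \mid 0\le\theta\le\frac12\}$.
\end{definition}

The score is continuous, since $0\le f_\theta(y)\le y/100$. It is computed from $y$ and the two sines by seven ReLU units with skip connections and fixed rational weights: four for the absolute values, two for the minimum and one for the maximum. The frequency $\theta$ is the only parameter.

The label $1$ can occur only for $t$ close to an integer $n$, and its position is governed by
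\[
\eta_n=\eta_n(\theta)=\|n\theta-\sqrt2\|.
\]

\begin{lemma}\label{lemma:geometry}
Let $\theta\in[0,\frac12]$ and $n\in\N$.
\begin{itemize}
\item[i)] If $t\ge0$, $|t-n|\le\frac12$ and $M_\theta(e^{-t})=1$, then $\eta_n/4<|t-n|<2\eta_n$ and $\eta_n<e^{-n}/10$.
\item[ii)] If $0<\eta_n\le e^{-n}/1000$, then $M_\theta(e^{-t})=1$ for some $t\in(n,n+\frac12)$.
\end{itemize}
\end{lemma}
For $|t-n|\le\frac12$ put $s=|t-n|$ and $\rho=\|\theta t-\sqrt2\|$. Then
\[
u=\sin\pi s,\qquad v=\sin\pi\rho,\qquad |\rho-\eta_n|\le s/2 .
\]
On $[0,\frac12]$ the function $\sin \pi z$ is increasing and lies between $2z$ and $\pi z$.

For $i)$, the inequalities $u<v<2u$ give $s<\rho<\pi s$. Hence $s/2<\eta_n<(\pi+\frac12)s<4s$. Moreover $2s\le u<e^{-t}/100<e^{-n}/50$, so $\eta_n<e^{-n}/25$.

For $ii)$, let $t=n+s$ with $0\le s\le2\eta_n\le 1/500$. At $s=0$ we have $u=0<v$. At $s=2\eta_n$ we have $\rho\le s$, so $v\le u$, and $u>0$. By continuity $2v=3u>0$ at some intermediate $s$. There $u<v<2u$ and
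\[
u\le2\pi\eta_n<0.007\,e^{-n}<e^{-n-s}/100 .
\]
So $f_\theta(e^{-t})>0$. QED.\\

The next lemma is the key step. It makes $\eta_n$ as small as prescribed for infinitely many $n$, while no other $\eta_q$ is small enough to produce the label $1$. The irrational phase $\sqrt2$ prevents an approximation at $n$ from reappearing at the multiples of $n$.

\begin{lemma}\label{lemma:diophantine}
Let $0<\gamma_n\le e^{-n}/2000$ for all $n\in\N$. There are $\theta\in(0,\frac12)$ and an infinite set $E\subset\N$ such that
\[
\gamma_n\le\eta_n(\theta)\le2\gamma_n\ \text{ for } n\in E,\qquad \eta_q(\theta)\ge e^{-q}/10\ \text{ for } q\in\N\setminus E .
\]
\end{lemma}
If $k\ge1$ and $p$ is the integer nearest to $k\sqrt2$, then $1\le|2k^2-p^2|\le4k\,\|k\sqrt2\|$. Thus
\begin{equation}\label{eq:sqrt2}
\|k\sqrt2\|\ge\frac1{4|k|}\qquad\text{for all } k\in\mathbb{Z}\setminus\{0\}.
\end{equation}
For $n\ge1$, an \emph{interval of level $n$} is a set
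\[
\Bigl\{\frac{p+\sqrt2+\varepsilon}{n}\ \Bigm|\ \gamma_n\le\varepsilon\le2\gamma_n\Bigr\},\qquad p\in\mathbb{Z}.
\]
It has length $\gamma_n/n$, and $\gamma_n\le\eta_n\le2\gamma_n$ on it. Put $L_n=1/(4\sqrt{\gamma_n})$, and note that $L_n\ge e^{n/2}\ge n$.

Let $\theta$ lie in an interval of level $n$, and let $q\neq n$ be an integer with $n^{1/4}\le q\le L_n$. Put $m=\max\{n,q\}$. Then $|q-n|\le m$ and $16m^2\gamma_n\le1$. Since $n(q\theta-\sqrt2)=qp+(q-n)\sqrt2+q\varepsilon$, inequality \eqref{eq:sqrt2} gives
\[
n\,\eta_q\ \ge\ \|n(q\theta-\sqrt2)\|\ \ge\ \frac1{4m}-2m\gamma_n\ \ge\ \frac1{8m}.
\]
Both $n$ and $m$ are at most $q^4$. Therefore, on every interval of level $n$,
\begin{equation}\label{eq:range}
\eta_q\ge\frac1{8q^8}\qquad\text{whenever } n^{1/4}\le q\le L_n,\ q\neq n .
\end{equation}

Choose $n_0\ge3$ such that $1/(8q^8)\ge e^{-q}/10$ for all $q\ge n_0^{1/4}$. Let $J_0$ be the interval of level $n_0$ with $p=-1$. Then $J_0\subset(0,1/(2n_0))$. For $\theta\in J_0$ and $0\le q<n_0^{1/4}$ we have $0\le q\theta\le\frac14$, so
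\begin{equation}\label{eq:start}
\eta_q\ge(\sqrt2-1)-\tfrac14>\tfrac1{10}.
\end{equation}

Suppose that an interval $J_k$ of level $n=n_k$ has been chosen, and put $n_{k+1}=\lceil3n/\gamma_n\rceil>n$. The points $(p+\sqrt2)/n_{k+1}$, $p\in\mathbb{Z}$, have spacing $1/n_{k+1}$, which is at most a third of the length of $J_k$. So one of them lies in the left third of $J_k$. The corresponding interval $J_{k+1}$ of level $n_{k+1}$ lies to the right of that point, within distance $1/n_{k+1}$. Hence $J_{k+1}\subset J_k$. Since $1024\,n\gamma_n\le1$, we also have
\[
n_{k+1}\le\frac{4n}{\gamma_n}\le\frac1{256\gamma_n^2}=L_n^4 .
\]
Consequently the ranges $[n_k^{1/4},L_{n_k}]$, $k\in\N$, cover $[n_0^{1/4},\infty)$.

Take $\theta\in\bigcap_kJ_k$ and $E=\{n_0,n_1,\dots\}$. The first assertion holds by construction. The second follows from \eqref{eq:start} for $q<n_0^{1/4}$, and from \eqref{eq:range} for the other $q\notin E$. QED.

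\begin{theorem}\label{thm:network}
For the network of Definition \ref{def:network} and every budget $w$,
\[
\tau(\mathcal{R})=\bb,\qquad \tau_w(\mathcal{R})=\nonM,\qquad \tau^*(\mathcal{R})=\cc .
\]
\end{theorem}

\noindent[$\le$]\\
The first two bounds follow from Theorem \ref{thm:metric}. The third holds because there are only $\cc$ series in $[0,1]$.\\

\noindent[$\ge$]\\
Put $\gamma(n,i)=16^{-i}e^{-n}/2000$ and
\begin{equation}\label{eq:windows}
W(n,i)=\{e^{-t} \mid t\ge0,\ \gamma(n,i)/4<|t-n|<4\gamma(n,i)\}.
\end{equation}
These sets are pairwise disjoint, and $W(n,i)\subset[e^{-n-1},1]$. Given $h\in\N^\N$, take $\theta$ and $E$ from Lemma \ref{lemma:diophantine} with $\gamma_n=\gamma(n,h(n))$. Lemma \ref{lemma:geometry} $ii)$ applies to every $n\in E$, so $0$ is unstable for $M_\theta$.

Suppose that $M_\theta(e^{-t})=1$, and let $n$ be an integer nearest to $t$. By Lemma \ref{lemma:geometry} $i)$ we have $\eta_n<e^{-n}/10$, which forces $n\in E$. The same lemma gives
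\[
\gamma_n/4\le\eta_n/4<|t-n|<2\eta_n\le4\gamma_n ,
\]
so $e^{-t}\in W(n,h(n))$. Thus $\mathcal{R}$ has windows, and Lemma \ref{lemma:windows} applies. QED.

\begin{corollary}\label{cor:independence}
Assume that ZFC is consistent. Then ZFC does not decide whether $\mathcal{R}$ can be tested with fewer than $\cc$ series, even if the negation of the continuum hypothesis is added. It is also consistent that $\aleph_1<\tau(\mathcal{R})<\tau_w(\mathcal{R})<\tau^*(\mathcal{R})$.
\end{corollary}
Under Martin's axiom $\bb=\cc$, and this axiom is consistent with $\cc>\aleph_1$. In the Cohen model $\bb=\nonM=\aleph_1<\cc$ \cite{Blass}. The inequalities $\aleph_1<\bb<\nonM<\cc$ hold in the model of \cite{GKMS}. QED.\\

The same windows defeat series that are chosen adaptively and at random.

\begin{corollary}\label{cor:random}
Consider a procedure that queries labels of points of $(0,1]$, each query being a measurable function of a random seed and of the previous answers. Assume that, when all answers are $0$, the queries are almost surely finite in number or convergent to $0$. Then for every $\varepsilon>0$ there is $\theta$ such that $0$ is unstable for $M_\theta$ and, with probability at least $1-\varepsilon$, the entire run on $M_\theta$ coincides with the run on $M_0$, for which $0$ is stable.
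\end{corollary}
Since $\eta_n(0)=\sqrt2-1$ for all $n$, Lemma \ref{lemma:geometry} $i)$ shows that $M_0\equiv0$. For each $n$, the run on $M_0$ almost surely meets only finitely many of the sets $W(n,i)$ in \eqref{eq:windows}. So the probability that it meets $W(n,i)$ tends to $0$ as $i\to\infty$. Choose $h(n)$ for which this probability is at most $\varepsilon2^{-n-1}$, and take $\theta$ as in the proof of Theorem \ref{thm:network}. With probability at least $1-\varepsilon$ the run on $M_0$ avoids $U_{M_\theta}$, and then the two runs coincide. QED.

\section{Alternatives to Reduce the Number of Series}

Two restrictions are examined, one on the scores and one on the instabilities that have to be detected.

\subsection{Polynomial Scores}

The network above oscillates infinitely often near $0$. On a space of functional inputs, a polynomial of degree three is enough to reach the same values of $\tau$ and $\tau_w$. From now on $\|\cdot\|$ denotes a norm.

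\begin{theorem}\label{thm:poly}
Let $S=\ell^2$, $x=0$, and let $\mathcal{P}_k$ be the class of classifiers whose score is a continuous polynomial of degree at most $k$. For every budget $w$:
\begin{itemize}
\item[i)] $\tau(\mathcal{P}_2)=\tau_w(\mathcal{P}_2)=1$;
\item[ii)] $\tau(\mathcal{P}_k)=\bb$ and $\tau_w(\mathcal{P}_k)=\nonM$ for all $k\ge3$.
\end{itemize}
\end{theorem}
For $i)$, let $(u_n)$ run through a countable dense subset of the unit sphere, taking each value infinitely often. The series $(2^{-n}u_n)$ has budget $1$. If $0$ is unstable, the score is $f=L+Q$ with $L$ linear and $Q$ a quadratic form. Let $G$ be the set of unit vectors where $L>0$ if $L\neq0$, and where $Q>0$ if $L=0$. This set is non-empty and open in the sphere. For each $u\in G$ we have $f(ru)>0$ for all small $r>0$. So the series detects the classifier.

For $ii)$, the upper bounds come from Theorem \ref{thm:metric}. Index an orthonormal basis as $(e_{n,i})_{n,i\in\N}$, with coordinates $y_{n,i}$. For $h\in\N^\N$ consider the continuous cubic polynomial
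\[
f_h(y)=\sum_{n}y_{n,h(n)}^2\bigl(y_{n,h(n)}-2^{-n}\bigr).
\]
Since $f_h(0)=0<f_h(2^{1-n}e_{n,h(n)})$ for all $n$, the point $0$ is unstable.

For a series $a$, let $T_a(n)$ be the set of those $i$ such that some term $y$ of $a$ satisfies $\|y\|\le1$ and $y_{n,i}>2^{-n}$. Such a term lies in $\bigcup_{j<n}A_j$ and has at most $4^n$ coordinates above $2^{-n}$. So $T_a(n)$ is finite, and it has at most $4^n\sum_{j<n}w(j)$ elements if $a$ has budget $w$.

Let $F$ consist of fewer than $\bb$ series, or of fewer than $\nonM$ series of budget $w$, and take $h$ from Lemma \ref{lemma:avoid}. Given $a\in F$, choose $n_0$ with $h(n)\notin T_a(n)$ for all $n\ge n_0$. Every term $y$ of $a$ with $\|y\|\le2^{-n_0}$ then satisfies $y_{n,h(n)}\le2^{-n}$ for all $n$, so $f_h(y)\le0$. Hence $F$ does not test $\mathcal{P}_3$. QED.

\subsection{Instabilities of Positive Density}

The windows \eqref{eq:windows} are very thin. It is natural to ask a test to find only those instabilities that random noise would reveal. Let $S=\R^m$, $m\ge1$, with the maximum norm, let $x=0$, and let $\lambda$ be Lebesgue measure, normalized so that $\lambda([-1,1]^m)=1$.

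\begin{definition}
$\mathcal{D}$ is the class of score classifiers $M$ such that
\[
\limsup_{r\to0}\frac{\lambda(U_M\cap B(0,r))}{\lambda(B(0,r))}>0 .
\]
\end{definition}

\begin{note}\label{not:density}
Let $A=\{y \mid \frac12<\|y\|<1\}$ and $U_j=A\cap2^jU_M$. For $r=2^{-j}$ the above ratio equals $\sum_{l\ge0}2^{-ml}\lambda(U_{j+l})$. Every small radius is within a factor $2$ of such an $r$. Hence a score classifier belongs to $\mathcal{D}$ if and only if $\limsup_j\lambda(U_j)>0$.
\end{note}

\begin{theorem}\label{thm:density}
There is a random series of budget $1$ that detects each $M\in\mathcal{D}$ almost surely. Nevertheless,
\[
\tau(\mathcal{D})=\min\{\bb,\nonN\},\qquad \tau_1(\mathcal{D})=\nonE .
\]
\end{theorem}

\noindent[$\le$]\\
Splitting $z\in2^\N$ into countably many binary expansions gives continuous maps $\xi_j:2^\N\to[-1,1]^m$, $j\in\N$, which are independent and have law $\lambda$. Let $a^z$ list the points $2^{-j}\xi_j(z)$ for which $\xi_j(z)\in A$. Whenever this list is infinite, it is a series of budget $1$. For $M\in\mathcal{D}$, it is infinite and detects $M$ unless $z$ belongs to
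\[
Z_M=\bigcup_k\ \{z \mid \xi_j(z)\notin U_j\text{ for all } j\ge k\}.
\]
The sets in this union are closed because the $U_j$ are open, and null because $\sum_j\lambda(U_j)=\infty$. This proves the first assertion. A set $X\subset2^\N$ that is not covered by countably many closed null sets is contained in no $Z_M$. Hence $\tau(\mathcal{D})\le\tau_1(\mathcal{D})\le\nonE\le\nonN$. Also $\tau(\mathcal{D})\le\bb$ by Theorem \ref{thm:metric}.\\

\noindent[$\ge$]\\
The two arguments adapt those of \cite[Lemmas 4.1 and 4.4]{BS}.

Let $|F|<\min\{\bb,\nonN\}$. The set $P$ of all terms of members of $F$ has fewer than $\nonN$ points, so it is null. Choose compact sets $C_j\subset2^{-j}A\setminus P$ with $\lambda(2^jC_j)\ge\lambda(A)/2$. The terms of a series $a\in F$, together with $0$, form a compact set disjoint from $C_j$. So their distance from $C_j$ exceeds $2^{-\varphi_a(j)}$ for some $\varphi_a(j)\in\N$. Let $g$ bound the functions $\varphi_a$, and put
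\[
U=\bigcup_j\ \{y\in2^{-j}A \mid d(y,C_j)<2^{-g(j)}\}.
\]
By Notes \ref{not:open} and \ref{not:density}, $U=U_M$ for some $M\in\mathcal{D}$. Each $a\in F$ meets only finitely many of the sets in this union, so it does not detect $M$. This establishes the value of $\tau(\mathcal{D})$.

Now let $F$ be a family of series of budget $1$ that tests $\mathcal{D}$. Two cases are distinguished.\\

If $|F|<\bb$: the value of $\tau(\mathcal{D})$ gives $|F|\ge\nonN\ge\nonE$.\\

If $|F|\ge\bb$: suppose that $|F|<\nonE$. For $y\in[-1,1]^m$ fix a binary expansion $\beta(y)\in2^\N$ of $(1+y_1)/2$. For $a\in F$ let $\beta_{a,j}=\beta(2^jy)$ if $a$ has a term $y$ in $A_j$, and let $\beta_{a,j}$ be the zero sequence otherwise. For $g\in\mathcal{B}$ define $\sigma_{a,g}\in2^\N$ by
\[
\sigma_{a,g}(i)=\beta_{a,j}(i)\quad\text{for } g(j)\le i<g(j+1),
\]
and $\sigma_{a,g}(i)=0$ for $i<g(0)$. There are at most $|F|\cdot\bb=|F|<\nonE$ such sequences. So (F3) provides intervals $I_l$ and sets $K_l$ that serve for all of them.

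Let $H\in\N^\N$ be strictly increasing and such that each $[n,H(n))$ contains one of the intervals $I_l$. If $g(j+1)<H(g(j))$ for almost all $j$, then $g(j)\le H^j(j)$ for almost all $j$, where $H^j$ is the $j$-th iterate. As $\mathcal{B}$ is unbounded, this fails for some $g\in\mathcal{B}$. For that $g$ there is an infinite set $E$ such that, for $j\in E$, the interval $[g(j),g(j+1))$ contains some $I_{l(j)}$. Note that $l(j)\to\infty$.

For $j\in E$ let $V_j$ be the interior of
\[
\{y\in A \mid \beta(y)|_{I_{l(j)}}\notin K_{l(j)}\}.
\]
Taking the interior removes only points on finitely many hyperplanes. Under $\lambda$ the digits of $\beta(y)$ are independent and uniform, so $\lambda(V_j)\ge\lambda(A)-2^{-l(j)}$. Therefore $\bigcup_{j\in E}2^{-j}V_j=U_M$ for some $M\in\mathcal{D}$. For each $a\in F$ and almost all $j\in E$,
\[
\beta_{a,j}|_{I_{l(j)}}=\sigma_{a,g}|_{I_{l(j)}}\in K_{l(j)},
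\]
so $a$ has no term in $2^{-j}V_j$. Thus no member of $F$ detects $M$, a contradiction. QED.

\section{Discussion}

On a separable domain there are only $\cc$ series, so Theorem \ref{thm:network} shows that the number of series in the criterion of \cite{Pedroza} cannot be lowered at all, even for one small network. An improvement requires passing to condition $iii)$ of Lemma \ref{lemma:criterion}. Then $\bb$ series, chosen before the model is known, serve for every continuous score, and no smaller number does. The size of a budget plays no role for this network: one query per scale is as good as any number of queries fixed in advance. Randomness is of no help for it either (Corollary \ref{cor:random}), whereas for instabilities of positive density one random series replaces uncountably many fixed ones.

These lower bounds concern exact label queries along series, at a point where the score vanishes; all other points are stable by continuity. They do not apply to methods that read the parameters of the model, or that query a dense set which does not converge to the point. By Example \ref{ex:countable}, they also disappear if the parameters are confined to a countable set. One value is left undetermined. For an unbounded budget $w$, the number $\tau_w(\mathcal{D})$ lies between $\min\{\bb,\nonN\}$ and $\nonE$, and we do not know whether it always equals $\nonE$.

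\section{Conclusions}

This work measured how far the characterization of stability by accumulation series can be reduced to a smaller family of series. Theorem \ref{thm:metric} gives the exact number of series for continuous scores on any metric space. Theorem \ref{thm:network} shows that the values for separable domains are already reached by an explicit network with a single real parameter, so that the size of its smallest test is independent of the usual axioms (Corollary \ref{cor:independence}). On Hilbert space the threshold between one series and uncountably many lies at degree three (Theorem \ref{thm:poly}). For instabilities of positive density the exact values are $\min\{\bb,\nonN\}$ and $\nonE$ (Theorem \ref{thm:density}). A test that examines countably many fixed series must therefore rest on more than continuity of the score and finiteness of the number of parameters.

\end{document}
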